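# A short proof of the error bounds for strongly monotone mixed set-valued vector inverse quasi-variational inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract**

Chang, Salahuddin, Wang, Wang and Ma bounded the distance to the solution set of a mixed set-valued vector inverse quasi-variational inequality by a multiple of the residual gap function. They assume Lipschitz data, strongly monotone couples, a sufficiently small Lipschitz constant for the moving projections, and a common solution of the scalar component problems. We prove their bound, with the same constants and parameter range, by a single comparison along a line segment. The proof uses nothing about the generalized $f$-projection beyond its definition, and the component problems need only be solvable separately. As in the original proof, feasibility is imposed on the image of the solution, and monotonicity is taken along the set-valued mapping. The constant is that of a component attaining the residual. Examples show that the bound can fail without these three conventions. The bounds for the regularized gap function and the D-gap function follow.

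**MSC:** 49J40; 47J20; 90C33

**Keywords:** Inverse quasi-variational inequality; Error bound; Residual gap function; Regularized gap function; D-gap function; Generalized $f$-projection

## 1 Introduction

In an inverse variational inequality, the constraint is placed on the response $h(x)$ of a system rather than on the control $x$; see He, He and Liu [1]. An error bound estimates the distance from $x$ to the solution set by a quantity that can be computed at $x$.

The model for such estimates is Pang's residual bound for strongly monotone variational inequalities [2]. Xiu and Zhang [3] and Solodov [4] treated problems governed by a pair of mappings. Aussel, Gupta and Mehra [5] allowed the constraint set to move. Li and Zou [6] added a convex term by means of the generalized $f$-projection of Wu and Huang [7], and Wang, Chen and Chen [8] passed to vector problems. Chang et al. [9] then included a set-valued mapping. Their main result is the residual bound [9, Theorem 3.2], from which their other error bounds are deduced.

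The proof in [9] quotes the variational characterization of the $f$-projection, tests two variational inequalities against each other and adds them. It then splits the sum into four inner products, which are handled separately. Short arguments based on nonexpansiveness have recently been given by Tran [10, Lemma 2.6], [11, Lemma 2.8]. They concern special cases and confine the projection parameter to a bounded range, so they do not give the theorem of [9]. Smith and Jalilzadeh [12] use firm nonexpansiveness to estimate the residual for affine data on a fixed set.

This paper proves the theorem of [9] directly from the definitions. We absorb the value of the operator at the solution into the convex term. The image of the solution then minimizes a convex function, and the projection minimizes the same function plus a square. Moving from the second point toward the first cannot decrease the square. This fact and one application of the Cauchy–Schwarz inequality give the bound. We need no characterization lemma, fixed-point reformulation or nonexpansiveness property.

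The comparison along a segment is the classical obtuse-angle argument for nearest points. Its use for proximal points is also known; see, for example, [13, Theorem 21]. The resulting inequality (3.5) is an instance of the firm nonexpansiveness of Moreau's proximal mapping [14], and an equivalent inequality follows (3.6) in [9]. Our contribution is the shorter route to this inequality and from it to the theorem.

## 2 Preliminaries

Let $\Omega,F:\mathbf R^n\rightrightarrows\mathbf R^n$ have nonempty closed convex values. Let $h,Q_i:\mathbf R^n\to\mathbf R^n$, and let $f_i:\mathbf R^n\to\mathbf R$ be convex, for $i=1,\dots,m$. We write $\mathfrak H$ for the Hausdorff distance and $d(x,S)$ for the distance from a point $x$ to a set $S$.

The problem is to find $\bar x$ with $h(\bar x)\in\Omega(\bar x)$, and $\bar u\in F(\bar x)$, such that

$$
\big(\langle Q_i(\bar u),y-h(\bar x)\rangle+f_i(y)-f_i(h(\bar x))\big)_{i=1}^m\notin-\operatorname{int}\mathbf R^m_+,\quad\forall y\in\Omega(\bar x).\tag{2.1}
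$$

Let $S$ be the set of such $\bar x$. Following [9, (3.3)], let $S_i$ be the set of $\bar x$ with $h(\bar x)\in\Omega(\bar x)$ and

$$
\langle Q_i(\bar u),y-h(\bar x)\rangle+f_i(y)-f_i(h(\bar x))\ge0,\quad\forall y\in\Omega(\bar x),\ \bar u\in F(\bar x).\tag{2.2}
$$

Clearly $S_i\subset S$. Under our hypotheses, requiring (2.2) for only one $\bar u$ gives the same set (Remark 3.4).

**Definition 2.1** ([7]) Let $K\subset\mathbf R^n$ be nonempty, closed and convex, let $f:\mathbf R^n\to\mathbf R$ be convex, and let $\rho>0$. The generalized $f$-projection of $z$ onto $K$ is

$$
\Pi_K^{\rho f}z=\operatorname*{argmin}_{y\in K}\big\{\|y-z\|^2+2\rho f(y)\big\}.\tag{2.3}
$$

The objective is continuous, coercive and strictly convex, so it has exactly one minimizer.

**Definition 2.2**

(i) $F$ is *$\mathfrak H$-$\vartheta$-Lipschitz* if $\mathfrak H(F(x),F(y))\le\vartheta\|x-y\|$ for all $x,y$.

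(ii) $(Q_i,h)$ is a *strongly monotone couple along $F$*, with modulus $\mu_i>0$, if

$$
\langle Q_i(u)-Q_i(v),h(x)-h(y)\rangle\ge\mu_i\|x-y\|^2,\quad\forall x,y\in\mathbf R^n,\ u\in F(x),\ v\in F(y).
$$

**Remark 2.3** The printed statement of [9, Theorem 3.2] needs three clarifications.

(a) Its constant contains an unquantified index $i$. The proof there gives one estimate for each component, so we take the index at which the residual is attained. The largest of the constants may also be used.

(b) Strong monotonicity is defined in [9] without reference to $F$, but it is applied in the form of Definition 2.2(ii).

(c) The problem is stated in [9] with $\bar x\in\Omega(\bar x)$, but the proof uses $h(\bar x)\in\Omega(\bar x)$. Imposing both conditions in $S$ and $S_i$ would not affect our proofs.

Example 3.2 shows that the bound can fail if any one of these conventions is dropped.

## 3 The residual gap function

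For $x\in\mathbf R^n$, $u\in F(x)$ and $\rho>0$, put

$$
R^i_\rho(x,u)=h(x)-\Pi^{\rho f_i}_{\Omega(x)}\big[h(x)-\rho Q_i(u)\big],\qquad r_\rho(x,u)=\min_{1\le i\le m}\|R^i_\rho(x,u)\|.
$$

This is the residual gap function of [9], with its dependence on $u$ displayed.

**Theorem 3.1** *Let $F$ be $\mathfrak H$-$\vartheta$-Lipschitz and let $h$ be $\ell$-Lipschitz. For each $i$, suppose that $Q_i$ is $L_i$-Lipschitz, that $(Q_i,h)$ is a strongly monotone couple along $F$ with modulus $\mu_i$, and that $S_i\neq\emptyset$. Suppose also that, for each $i$,*

$$
0<\kappa_i<\frac{\mu_i}{\vartheta L_i},\qquad\rho>\frac{\kappa_i\ell}{\mu_i-\kappa_i\vartheta L_i},
$$

*and*

$$
\big\|\Pi^{\rho f_i}_{\Omega(x)}z-\Pi^{\rho f_i}_{\Omega(y)}z\big\|\le\kappa_i\|x-y\|\tag{3.1}
$$

*whenever $x,y\in\mathbf R^n$, $u\in F(x)$ and $z=h(x)-\rho Q_i(u)$. Set*

$$
C_i(\rho)=\frac{\rho\vartheta L_i+\ell}{\rho\mu_i-\rho\kappa_i\vartheta L_i-\kappa_i\ell}.
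$$

*Then, for all $x\in\mathbf R^n$ and $u\in F(x)$,*

$$
\|x-\bar x\|\le C_i(\rho)\,\|R^i_\rho(x,u)\|,\quad\forall\bar x\in S_i,\ i=1,\dots,m.\tag{3.2}
$$

*In particular, if $j$ is an index attaining the minimum in $r_\rho(x,u)$, then*

$$
d(x,S)\le C_j(\rho)\,r_\rho(x,u).\tag{3.3}
$$

*Proof* Fix $i$ and omit it from the notation. Let $\delta=\|x-\bar x\|$, and let $\bar u$ be the point of $F(\bar x)$ nearest to $u$, so that $\|u-\bar u\|\le\vartheta\delta$. Put $p=\Pi^{\rho f}_{\Omega(\bar x)}[h(x)-\rho Q(u)]$ and

$$
a=h(x)-h(\bar x),\qquad b=\rho\big(Q(u)-Q(\bar u)\big),\qquad e=h(x)-p.
$$

The Lipschitz conditions, strong monotonicity and (3.1) give

$$
\|a\|\le\ell\delta,\quad\|b\|\le\rho\vartheta L\delta,\quad\langle a,b\rangle\ge\rho\mu\delta^2,\quad\|e\|\le\|R_\rho(x,u)\|+\kappa\delta.\tag{3.4}
$$

Consider the convex function $g(y)=f(y)+\langle Q(\bar u),y\rangle$ on $\Omega(\bar x)$. By (2.2), the point $h(\bar x)$ minimizes $g$. The point $p$ minimizes

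$$
\|y-h(x)+b\|^2+2\rho g(y),
$$

since this differs by a constant from the objective that defines $p$ in (2.3).

Moving from $p$ toward $h(\bar x)$ does not increase $g$, so it cannot decrease the square. As $h(\bar x)-p=e-a$, this says that $\|b-e+t(e-a)\|^2\ge\|b-e\|^2$ for $0\le t\le1$. Differentiating at $t=0$ gives $\langle b-e,e-a\rangle\ge0$, that is,

$$
\langle a,b\rangle+\|e\|^2\le\langle a+b,e\rangle.\tag{3.5}
$$

Hence, by (3.4),

$$
\rho\mu\delta^2\le\|a+b\|\,\|e\|\le(\ell+\rho\vartheta L)\,\delta\,\big(\|R_\rho(x,u)\|+\kappa\delta\big).
$$

If $\delta=0$, then (3.2) is trivial. Otherwise, divide by $\delta$ and use $\rho\mu>\kappa(\ell+\rho\vartheta L)$ to obtain (3.2). Taking $i=j$ gives (3.3), because $\emptyset\ne S_j\subset S$. □

The hypothesis $\bigcap_iS_i\ne\emptyset$ of [9] was not needed. The rest of this section comments on the statement and plays no part in the proof.

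**Example 3.2** Let $n=1$, $\rho=1$, $f_i=0$ and $\kappa_i=1/10$. In each case $\Omega$ is constant, so (3.1) holds. The cases correspond to those of Remark 2.3.

(a) Take $m=2$, $\Omega\equiv\mathbf R$, $h(x)=x$, $F(x)=\{x\}$, $Q_1(u)=u$ and $Q_2(u)=u/4$. The hypotheses hold, with $S=S_1=S_2=\{0\}$, $C_1=5/2$, $C_2=10$ and $r_\rho=|x|/4$. Thus (3.3) fails with $C_1$ in place of $C_j$.

(b) Take $m=1$, $\Omega\equiv\mathbf R$, $h(x)=x$, $F(x)=\{x/4\}$ and $Q_1(u)=u$. If $F$ is ignored in Definition 2.2(ii), then $\mu_1=1$, and with $\vartheta=1/4$ we get $C_1=10/7$. Again $S=\{0\}$ and $r_\rho=|x|/4$, so the bound fails.

(c) Take $m=1$, $\Omega\equiv[0,1]$, $h(x)=x-2$, $F(x)=\{x\}$ and $Q_1(u)=u$. If feasibility means only $\bar x\in\Omega(\bar x)$, the solution set is $[0,1]$. Yet the residual vanishes at $x=2$.

**Remark 3.3** Keeping the term $\|e\|^2$ in (3.5) improves the constant. Square the inequality $\langle a,b\rangle+\|e\|^2\le\|a+b\|\|e\|$. The cross terms cancel, leaving

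$$
\langle a,b\rangle^2+\|e\|^4\le(\|a\|^2+\|b\|^2)\|e\|^2.
$$

By (3.4), it follows that $\|e\|\ge\sigma\delta$, where $\sigma$ is the least positive root of

$$
\rho^2\mu^2+\sigma^4=(\ell^2+\rho^2\vartheta^2L^2)\,\sigma^2.
$$

This root exists because (3.4) forces $\mu\le\ell\vartheta L$. Therefore

$$
(\sigma-\kappa)\|x-\bar x\|\le\|R_\rho(x,u)\|.
$$

Since $\sigma>\rho\mu/(\ell+\rho\vartheta L)$, this is stronger than (3.2). For related bounds for classical variational inequalities, see [15].

**Remark 3.4** The hypotheses of Theorem 3.1 force $Q_i$ to be constant on each set $F(x)$. It therefore does not matter whether (2.2) is required for one $\bar u$ or for all. We adapt the known argument that a lower semicontinuous monotone mapping is single-valued; compare [16, 17].

By Definition 2.2(ii), $h$ is injective. Brouwer's invariance of domain theorem states that a continuous injection $\mathbf R^n\to\mathbf R^n$ is a homeomorphism onto an open set. Let $u,v\in F(x)$ and $w=Q_i(u)-Q_i(v)$. For small $t>0$, the point $x_t=h^{-1}(h(x)+tw)$ is therefore defined, and $x_t\to x$ as $t\to0$. Choose $v_t\in F(x_t)$ with $\|v_t-v\|\le\vartheta\|x_t-x\|$. Monotonicity gives $\langle Q_i(v_t)-Q_i(u),w\rangle\ge0$. In the limit $-\|w\|^2\ge0$, so $w=0$.

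## 4 The regularized gap function

This section and the next recover the other error bounds of [9]. The comparisons with the residual are standard [4, 18], and we include their proofs for completeness.

For fixed $x$ and $u\in F(x)$, put

$$
\psi^i_\rho(y)=\langle Q_i(u),h(x)-y\rangle+f_i(h(x))-f_i(y)-\frac1{2\rho}\|h(x)-y\|^2.
$$

Up to an additive constant, $-2\rho\psi^i_\rho$ is the objective in (2.3) with $f=f_i$ and $z=h(x)-\rho Q_i(u)$. So $\psi^i_\rho$ attains its maximum over $\Omega(x)$ at $p^i_\rho=h(x)-R^i_\rho(x,u)$. The regularized gap function is

$$
\phi_\rho(x,u)=\min_{1\le i\le m}\ \max_{y\in\Omega(x)}\psi^i_\rho(y).
$$

**Corollary 4.1** *Under the hypotheses of Theorem 3.1, let $h(x)\in\Omega(x)$ and $u\in F(x)$, and let $j$ be as in (3.3). Then*

$$
d(x,S)\le C_j(\rho)\sqrt{2\rho\,\phi_\rho(x,u)}.
$$

*Proof* Fix $i$ and write $\psi,p,R$ for $\psi^i_\rho,p^i_\rho,R^i_\rho(x,u)$. For $0<t<1$, the point $tp+(1-t)h(x)$ lies in $\Omega(x)$. Since $f_i$ is convex and $\psi(h(x))=0$,

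$$
\psi(p)\ge\psi\big(tp+(1-t)h(x)\big)\ge t\psi(p)+\frac{t(1-t)}{2\rho}\|R\|^2.
$$

Thus $2\rho\psi(p)\ge t\|R\|^2$. Letting $t\to1$ and minimizing over $i$ gives $2\rho\phi_\rho\ge r_\rho^2$. Now apply (3.3). □

## 5 The D-gap function

For $\alpha>\beta>0$, the D-gap function is

$$
G_{\alpha\beta}(x,u)=\min_{1\le i\le m}\Big\{\max_{y\in\Omega(x)}\psi^i_\alpha(y)-\max_{y\in\Omega(x)}\psi^i_\beta(y)\Big\}.
$$

**Corollary 5.1** *Let $\alpha>\beta>0$, and suppose that the hypotheses of Theorem 3.1 hold with $\rho=\beta$. Let $x\in\mathbf R^n$ and $u\in F(x)$, and let $j$ attain the minimum in $r_\beta(x,u)$. Then*

$$
d(x,S)\le C_j(\beta)\sqrt{\frac{2\alpha\beta}{\alpha-\beta}\,G_{\alpha\beta}(x,u)}.
$$

*Proof* Testing the first maximum at the maximizer of the second gives

$$
G_{\alpha\beta}(x,u)\ge\min_{1\le i\le m}\big\{\psi^i_\alpha(p^i_\beta)-\psi^i_\beta(p^i_\beta)\big\}=\frac{\alpha-\beta}{2\alpha\beta}\,r_\beta(x,u)^2.
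$$

Now apply (3.3). □

## 6 Concluding remarks

With the conventions of Remark 2.3, Theorem 3.1 and Corollaries 4.1 and 5.1 recover Theorem 3.2 and Corollaries 4.3 and 5.3 of [9]. The constants are the same, and a common solution of the component problems is not required. Once the hypotheses are written as (3.4), the residual bound rests on one comparison along the segment from the projected point to $h(\bar x)$.
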